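# Hazard Pointers Make Verification Decidable for Lock-Free Lists and Trees with Atomic Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Manual memory reclamation is considered a main obstacle to the automated verification of lock-free data structures. Existing methods therefore reduce it to garbage collection, or to a semantics close to it. These methods are sound but incomplete. We show that, for two standard kinds of sets, reclamation is what makes verification decidable.

We consider sorted linked lists and unbalanced external search trees, accessed by arbitrary pointer code with finitely many local variables and no other shared state. A program is correct if it is memory safe, leak free and linearizable, and changes the structure only by the standard atomic insertions and deletions. Threads, operations, keys, heap size and address reuse are unbounded. For a family of reclamation policies that includes hazard pointers and epochs, correctness of obstruction-free programs is decidable if and only if the policy bounds the number of cells a thread can protect. Under hazard pointers the problem is PSPACE-complete for lists, and decidable but Ackermann-hard for trees. Under epochs and under garbage collection it is undecidable. For lists that mark and unlink in separate steps, we decide rely-guarantee correctness under hazard pointers for programs that keep track of boundedly many marked cells. Dropping either of these two restrictions gives undecidability.

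## 1 Introduction

A thread that removes a cell from a lock-free data structure cannot free it at once, because other threads may still be reading it. It hands the cell to a *safe memory reclamation* (SMR) algorithm, such as hazard pointers (HP) [Michael 2002b] or epoch-based reclamation (EBR) [Fraser 2004]. A proof of linearizability [Herlihy and Wing 1990] then has to account for dangling pointers and reused addresses.

Meyer and Wolff [2019] automated such proofs. They replace the SMR implementation by an automaton that specifies when a cell may be freed. They also show that reusing one address suffices, provided there are no pointer races and no harmful ABAs. Their later type system reduces verification to garbage collection (GC) altogether [Meyer and Wolff 2020]. Both methods can fail on correct programs, either because a side condition does not hold or because the shape analysis is too coarse.

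This leaves open whether automation can be complete. Exact procedures are known for finite-state implementations [Alur et al. 1996], for lists with a fixed number of method invocations [Černý et al. 2010], and for sequential single-pass programs [Mathur et al. 2020]. None of them covers an unbounded heap shared by unboundedly many threads.

We give such a procedure for sets implemented as sorted lists or external search trees with atomic updates. Within the family of SMR specifications defined in §3, we determine exactly when one exists: the specification must bound the number of cells a thread can protect. HP does so, while EBR and GC do not. The procedure needs no invariants, no linearization points and no assumption on ABAs, and the code may traverse the structure any number of times.

Two restrictions should be stated at the outset. First, the permitted updates of the structure are fixed. Conformance to them is checked as part of correctness. Second, completeness assumes obstruction-freedom, which every lock-free program has. The verdict "correct" is valid without this assumption. Stacks and queues are not covered, because our argument needs to delete arbitrary elements.

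The paper makes the following contributions:

- §4 shows that, for atomic updates and obstruction-free programs, it is sound and complete to verify one operation against an environment.
- §5 decides this task under bounded protection, and extends the procedure to a class of lists with separate marking and unlinking.
- §6 proves undecidability under unbounded protection and gives complexity lower bounds.

§2 explains the idea and §3 defines the model. §7 discusses related work and §8 concludes. All proofs are in Appendix A.

## 2 The Approach on an Example

Suppose a cell is marked in the same atomic step that unlinks it. A thread using HP follows a selector `f` of a protected cell `p` as follows.

```
acquire(p.f):  q = p.f;
               protect(q);
               atomic { if (p.mark || p.f != q) fail; }
               return q;
```

If the check succeeds, `p` is still linked. Then so is `q`, and the protection came in time. Between the load and the protection, `q` may have been freed and reallocated. We do not exclude such ABAs.

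### 2.1 What a Thread Can Store in the Heap

Sequential list programs are undecidable because the distance between two pointers acts as a counter [Bouajjani et al. 2006]. Advancing the front pointer increments it, advancing the rear pointer decrements it, and pointer equality tests it for zero. In a concurrent set, other threads interfere with this counter in one of three ways.

**Linked list cells.** Clients may insert and remove any keys between the two pointers. Lock-freedom lets them finish while our thread is suspended. The distance changes arbitrarily and stores nothing.

**Linked tree cells.** Clients can shorten the path between two inner cells. They cannot lengthen it, because insertions happen at the leaves. The distance is a lossy counter.

**Unlinked cells.** Nobody changes these. A chain of them is a perfect counter.

Under GC and EBR a thread may read an arbitrarily long chain of unlinked cells. Under HP all but a bounded number of them may have been freed, so reading the chain is itself a bug. Reclamation thus removes the only perfect counter.

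### 2.2 Results

The terms in the following statements are defined in §3.

**Theorem 2.1 (Proven by Theorems 5.3, 5.5 and 6.1).** *Fix a reclamation policy, and fix lists or external trees with atomic updates. Correctness of obstruction-free programs is decidable if and only if the policy is bounded. Under GC it is undecidable.*

**Theorem 2.2 (Proven by Theorems 5.3 and 6.2).** *Under HP, this problem is PSPACE-complete for lists and Ackermann-hard for trees. An incorrect obstruction-free list program D has a counterexample with two threads and O(|D|) addresses.*

## 3 Programs with Safe Memory Reclamation

**Memory.** Addresses come from an infinite set Adr and keys from ℚ ∪ {−∞, +∞}. A cell has a key, a mark bit, and pointer selectors: `next` for lists, `left` and `right` for trees. Every address is *free*, *private* to a thread, *linked*, *unlinked* by a thread, or *retired*. A thread *owns* its private and its unlinked cells. The constant `Head` points to the entry cell. Cells with an infinite key in the initial structure are *sentinels*.

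**Programs.** A program D has methods insert, remove and contains, each with an argument k ∈ ℚ and a Boolean result. A method is a finite control-flow graph over local pointer, key and Boolean variables. At invocation these hold null, k and false, respectively. Each edge carries one atomic *step* of the following kinds.

- A *block* is a sequence of assignments, loads, stores and assumptions. Assumptions test pointer equality, key order and Booleans. A failed assumption disables the block. CAS and multi-word CAS are expressible by blocks.
- `p := malloc` makes an arbitrary free address private. The cell is unmarked and has key k and null selectors.
- `free(p)` frees a private cell, and `retire(p)` retires an unlinked cell.
- The remaining steps are SMR calls, defined below, and returns.

**Protocols.** A protocol lists the permitted *actions* on the linked cells. For lists, the linked cells have strictly increasing keys, from `Head` with key −∞ to a last cell with key +∞. Initially there are only these two. For k ∈ ℚ there are four actions.

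- ins(k) links a new unmarked cell with key k directly after an unmarked linked cell x with x.key < k < x.next.key.
- mark(k) marks the linked unmarked cell with key k.
- unlink(k) applies to a linked marked cell y with key k whose predecessor x is unmarked. It sets x.next := y.next, and y becomes unlinked.
- del(k) is mark(k) and unlink(k) in one step.

Protocol **List** has ins and del, as in the set of O'Hearn et al. [2010]. Protocol **TwoPhase** has ins, mark and unlink, as in Michael's [2002a] variant of the list of Harris [2001].

In protocol **Tree**, the linked cells form an external search tree. `Head` is an inner cell with key +∞. Initially its children are leaves with keys −∞ and +∞. The left child of `Head` has *range* [−∞, +∞). An inner cell with range [l, h) has a key r with l < r < h, and its children have ranges [l, r) and [r, h). A leaf has null selectors and a key in its range. There are two actions.

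- ins(k) applies to the leaf y whose range contains k, if y.key ≠ k. It puts in y's place a new inner cell with key max(k, y.key). The children of this cell are y and a new leaf with key k. Both new cells are unmarked.
- del(k) marks and unlinks the leaf with key k and its parent. The leaf's sibling takes the parent's place.

Actions change nothing else. In particular, unlinked cells keep their selectors. A key is *present* if some linked unmarked cell carries it (for trees, a leaf), and *absent* otherwise. The *update* of insert(k) is ins(k). The update of remove(k) is del(k) or mark(k).

**Policies.** A thread has finitely many *guards*, their number being chosen by the program. A guard holds a set Π of addresses and is empty between operations. A *policy* is a finite set of SMR functions. A call names a guard and passes pointers. Each function has one of the effects

  Π := B,   Π := (Π ∖ A) ∪ B,   Π := Adr,

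where A and B are fixed subsets of its parameters. Null arguments are ignored.

A guard *pins* a retired cell if it has contained that cell continuously since the retirement. An unpinned retired cell may be freed at any time. This is the pattern identified by Gotsman et al. [2013] and expressed by the observers of Meyer and Wolff [2019], with calls taken to be atomic.

HP has the functions Π := {p} and Π := ∅. EBR has Π := Adr and Π := ∅. A policy is *bounded* if it has no function of the third kind and every function of the second kind has B = ∅. In a bounded policy, the largest arity bounds the size of a guard. In any other policy, one guard can pin arbitrarily many cells. We model GC separately, by never freeing retired cells.

**Semantics.** A computation interleaves frees of unpinned retired cells with the steps of any finite number of threads. Each thread invokes arbitrary operations one after another. A step of thread t is a *fault*, and ends the computation, in these cases:

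- **(F1)** It accesses a field through null, a free address, or another thread's private cell.
- **(F2)** It is a block that changes non-private cells, and its net effect is not a single protocol action whose new cells were private to t. Or the action is neither an unlink nor the running operation's own update, performed for the first time.
- **(F3)** It frees a cell that is not private to t, retires a cell that is not unlinked by t, leaves a cell owned by t without a variable of t pointing to it, or returns while t owns a cell.

**Definition 3.1 (Correctness).** D is *correct* if no computation contains a fault and every history is linearizable with respect to the sequential set. There, insert and remove return true exactly when they change the set.

D is *obstruction-free* if, from every reachable configuration, a thread running alone inevitably returns or faults. It is *lock-free* if no thread is ever blocked and every infinite computation has infinitely many returns.

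## 4 Compositional Verification

We first remove the unbounded number of threads. The *open semantics* runs a single operation of D, called the *subject*, with argument k.

At any time, including before the invocation, an *environment* may perform any enabled protocol action. It places new cells at arbitrary free addresses, which may be ones the subject still points to. Cells that it unlinks are retired at once. After every transition, all unpinned retired cells are freed.

An operation carries two ghost bits. They record whether k has been present, and whether k has been absent, since the invocation. They are updated at the invocation and at actions on k. A return is *justified* in three cases:

- The operation has performed its update and returns true.
- It has performed no update, k has been present, and it is a contains returning true or an insert returning false.
- It has performed no update, k has been absent, and it is a contains or a remove returning false.

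**Definition 4.1 (Modular Correctness).** A *violation* is a fault or an unjustified return of the subject. D is *modularly correct* if no open computation has a violation.

This is validity of a rely-guarantee specification [Jones 1983] in which the protocol is both rely and guarantee.

**Theorem 4.2 (Soundness).** *For every protocol and policy, modular correctness implies correctness.*

The environment may look stronger than the real threads. For atomic updates it is not. A second thread running alone must terminate, linearizability forces it to do its job, and (F2) leaves it only one way of doing so.

**Theorem 4.3 (Completeness).** *For List or Tree, any policy, and obstruction-free D, the following are equivalent: D is modularly correct; D is correct; D is correct for two threads.*

## 5 Deciding Correctness under Bounded Protection

Fix a bounded policy. Let v be the number of pointer variables plus the total capacity of the guards. Let ℓ ≥ 1 bound the number of accesses in a block. Both are O(|D|).

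Until a violation occurs, every allocated cell that is not linked is owned or pinned by the subject. So there are at most v such cells. An address is *named* if it occurs in a variable, in a guard, or in a selector of such a cell. At most 2v addresses are named for lists, and 3v for trees. Named addresses may be free. We track them exactly, which is why ABAs need no special treatment.

The key k is *critical* while at least one ghost bit is unset. A linked cell is an *anchor* if it is named, is a sentinel, or has key k while k is critical. An environment action is *silent* unless it acts on k while k is critical. Silent actions do not change the ghost bits.

### 5.1 Lists

The environment can delete every cell that is not an anchor and reinsert it just before the subject needs it. In TwoPhase there is one obstacle: the selector of a marked cell is frozen although the cell is still linked. We therefore postpone marks until the subject could observe them, and record the observed ones.

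**Definition 5.1 (Tidiness).** The ghost set Z is initially empty and is updated after every open transition as follows.

1. Remove the cells that are no longer linked.
2. Add every linked marked cell that the subject accessed in the transition. If k was critical before the transition, also add the linked marked cell with key k, if there is one.
3. Keep only the cells reachable from an anchor in Z by a possibly empty `next`-path inside Z.

D is *b-tidy* if |Z| ≤ b after every open computation without violation.

Every List program is 0-tidy, since no linked cell is marked.

**Example.** Michael's list, written with sentinels and clearing its pointers into the list when it restarts, is b-tidy for a constant b. After accessing a marked cell, it unlinks that cell, restarts or returns within a constant number of steps. At a restart, the only possible anchor in Z is a cell with key k that was marked before the invocation. The algorithm accesses no cell behind such a cell while that cell is linked.

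**Lemma 5.2 (Small Lists).** *Consider List or TwoPhase. If some open computation ends in a violation or with |Z| > b, then so does one in which at most 2v + 2b + 2ℓ + 6 addresses are allocated or named at any time.*

**Theorem 5.3.** *Let the policy be bounded.*

*(a) For List, correctness of obstruction-free programs is in PSPACE. If such a program D is incorrect, it has a counterexample with two threads and O(|D|) addresses.*

*(b) For TwoPhase, given D and b in unary, one can decide in PSPACE whether D is both b-tidy and modularly correct.*

### 5.2 Trees

A deleted inner cell cannot be put back, so paths between anchors have to be remembered. The *skeleton* of a configuration consists of the anchors and their ancestors. A *joint* is an anchor or a cell with both children in the skeleton. The other skeleton cells are *path cells*. A *side tree* is a maximal subtree disjoint from the skeleton.

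We consider all open configurations that have a valid tree and whose other allocated cells are pinned, or owned and referenced by a variable. We identify configurations that differ by a permutation of Adr and an order automorphism of ℚ. Let |s| be the number of linked cells of s.

Write s ⪯ s′ if, after such a renaming, the following hold:

- s and s′ agree on everything except linked cells, and have the same anchors.
- The skeleton of s results from that of s′ by bypassing some path cells. The remaining cells keep their keys and their left and right directions.

**Lemma 5.4.**

*(a) ⪯ is a decidable well-quasi-order.*

*(b) If s ⪯ s′, the environment can transform s′ into s.*

*(c) There is a computable c, depending only on D, with the following properties. If s → s′ is a transition without violation and u ⪯ s′, then there is such a transition s₀ → s₀′ with s₀ ⪯ s, u ⪯ s₀′ and |s₀| ≤ 4|u| + c. If s has a violating step, so does some s₀ ⪯ s with |s₀| ≤ c.*

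**Theorem 5.5.** *For Tree and a bounded policy, modular correctness is decidable. Hence correctness of obstruction-free programs is decidable.*

## 6 Lower Bounds

The reductions add a counter gadget from §2 to the contains method of a correct set.

**Theorem 6.1.** *For List and for Tree, correctness of lock-free programs is undecidable under every unbounded policy and under GC.*

**Theorem 6.2.** *Under HP, correctness of lock-free programs is PSPACE-hard for List and Ackermann-hard for Tree.*

Theorem 5.3(b) has two restrictions: it concerns modular correctness, and it requires tidiness. Both are needed.

**Theorem 6.3.** *Consider TwoPhase under HP.*

*(a) Modular correctness of arbitrary programs is undecidable.*

*(b) For some constant b, correctness of lock-free b-tidy programs is undecidable.*

## 7 Related Work

**Safe Memory Reclamation.** Haziza et al. [2016] and Meyer and Wolff [2019, 2020] reduce manual memory management to simpler semantics under forms of pointer race freedom. We take from Meyer and Wolff the replacement of an SMR implementation by a specification that performs the frees. Their reductions apply to structures that we do not cover, but they are not decision procedures. Our undecidability result does not conflict with them. Its hard instances read long chains of garbage, which a program that is safe under HP cannot do.

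Sheffi and Petrank [2023] show that bounded garbage, easy integration and wide applicability cannot be achieved together. In our setting, the restriction that bounded garbage imposes on programs is what yields decidability. Theorem 6.3 traverses a marked chain by repeatedly validating the link to its first cell, a technique used by Arovi and Nikolaev [2025].

**Linearizability.** For finite-state implementations, linearizability is decidable with a fixed number of threads [Alur et al. 1996]. With unboundedly many threads it is undecidable in general [Bouajjani et al. 2013]. Černý et al. [2010] decide it for unbounded lists with a fixed number of method invocations.

The open semantics is a rely-guarantee construction, close to the effect summaries of Holík et al. [2017]. Justified returns follow the treatment of effect-free operations by Vafeiadis [2010]. Shacham et al. [2011] expose atomicity bugs by scheduling whole operations between the steps of one thread. We add that this semantics is exact under reclamation and reuse, and we determine when it is decidable.

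**Decidable Heap Verification.** Mathur et al. [2020] decide memory safety of sequential single-pass programs. Monotonic abstraction shortens list segments as an over-approximation [Abdulla et al. 2008], and Padon et al. [2016] decide the existence of universal invariants for list programs. Here the shortening is a real behavior of other clients, so it loses no precision. The algorithm for trees is the backward algorithm for well-structured systems [Abdulla et al. 1996; Finkel and Schnoebelen 2001].

## 8 Conclusion and Future Work

For obstruction-free lists and external trees with atomic updates, the reclamation policy determines whether verification is decidable. Within our family of policies, bounded protection is necessary and sufficient. For lists under HP, an exhaustive search with two threads and linearly many addresses is a complete proof method.

We have not implemented the procedures, and the exact complexity for trees remains open. Natural next targets are balanced trees, trees updated by single-word CAS, and schemes that permit reads of freed memory.

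## References

- Abdulla, Bouajjani, Cederberg, Haziza, Rezine. 2008. Monotonic abstraction for programs with dynamic memory heaps. CAV.
- Abdulla, Čerāns, Jonsson, Tsay. 1996. General decidability theorems for infinite-state systems. LICS.
- Alur, McMillan, Peled. 1996. Model-checking of correctness conditions for concurrent objects. LICS.
- Arovi, Nikolaev. 2025. Fixing non-blocking data structures for better compatibility with memory reclamation schemes. arXiv:2504.06254.
- Bouajjani, Bozga, Habermehl, Iosif, Moro, Vojnar. 2006. Programs with lists are counter automata. CAV.
- Bouajjani, Emmi, Enea, Hamza. 2013. Verifying concurrent programs against sequential specifications. ESOP.
- Černý, Radhakrishna, Zufferey, Chaudhuri, Alur. 2010. Model checking of linearizability of concurrent list implementations. CAV.
- Finkel, Schnoebelen. 2001. Well-structured transition systems everywhere! TCS 256.
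- Fraser. 2004. Practical lock-freedom. PhD thesis, Cambridge.
- Gotsman, Rinetzky, Yang. 2013. Verifying concurrent memory reclamation algorithms with grace. ESOP.
- Harris. 2001. A pragmatic implementation of non-blocking linked-lists. DISC.
- Haziza, Holík, Meyer, Wolff. 2016. Pointer race freedom. VMCAI.
- Herlihy, Wing. 1990. Linearizability: a correctness condition for concurrent objects. TOPLAS 12(3).
- Higman. 1952. Ordering by divisibility in abstract algebras. Proc. London Math. Soc.
- Holík, Meyer, Vojnar, Wolff. 2017. Effect summaries for thread-modular analysis. SAS.
- Jones. 1983. Tentative steps toward a development method for interfering programs. TOPLAS 5(4).
- Mathur, Murali, Krogmeier, Madhusudan, Viswanathan. 2020. Deciding memory safety for single-pass heap-manipulating programs. POPL.
- Meyer, Wolff. 2019. Decoupling lock-free data structures from memory reclamation for static analysis. POPL. arXiv:1810.10807.
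- Meyer, Wolff. 2020. Pointer life cycle types for lock-free data structures with memory reclamation. POPL.
- Michael. 2002a. High performance dynamic lock-free hash tables and list-based sets. SPAA.
- Michael. 2002b. Safe memory reclamation for dynamic lock-free objects using atomic reads and writes. PODC.
- Minsky. 1967. Computation: Finite and Infinite Machines. Prentice-Hall.
- O'Hearn, Rinetzky, Vechev, Yahav, Yorsh. 2010. Verifying linearizability with hindsight. PODC.
- Padon, Immerman, Shoham, Karbyshev, Sagiv. 2016. Decidability of inferring inductive invariants. POPL.
- Schnoebelen. 2010. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS.
- Shacham, Bronson, Aiken, Sagiv, Vechev, Yahav. 2011. Testing atomicity of composed concurrent operations. OOPSLA.
- Sheffi, Petrank. 2023. The ERA theorem for safe memory reclamation. PODC.
- Vafeiadis. 2010. Automatically proving linearizability. CAV.

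## A Proofs

### A.1 Compositional Verification

**Proof of Theorem 4.2.** Suppose first that no computation has a fault or an unjustified return. Linearize each operation that performs its update at that update, completing it with true if it is pending. Linearize every other completed operation at a moment that justifies its result, and drop the rest. Only updates change which keys are present. An insertion requires its key to be absent, and a removal requires it to be present. This gives a valid linearization, so D is correct.

Now take a computation τ whose last step, by operation o, is its first fault or unjustified return. We build an open computation with subject o. It keeps the steps of o, turns the actions of other operations into environment actions, and drops everything else. Until it has a violation, the following hold.

- **(I1)** The two computations agree on the linked cells, the cells owned by o, and the local state, guards and ghost bits of o.
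- **(I2)** A cell that is retired in the open computation has the same contents in τ. In τ it is either unlinked by another thread, or retired and pinned by every guard that pins it in the open computation.

Retired cells of the open computation are pinned, so by (I2) τ does not free them. When another thread retires such a cell in τ, the pinning guards contain it at that moment. So (I2) is preserved. By (F2), unlinked and retired cells never change.

By (I1) and (I2), an address that in τ is free or private to another operation is free in the open computation. Hence the allocations of o and the insertions of the environment are enabled.

If a step of o accesses an address that is free in the open computation, we have a violation. Otherwise the step reads the same values and has the same effect in both computations. It is then a fault or an unjustified return in both or in neither. So a violation occurs at the last step at the latest. ∎

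**Proof of Theorem 4.3.** By Theorem 4.2, it suffices to assume that D is correct for two threads and to exclude violations.

*Claim.* Let L be a linked structure reachable by protocol actions, and let α be an action enabled in L. Consider a configuration with linked structure L in which the addresses of α's new cells are free. Then an idle thread can run alone an operation that performs α and returns true.

Consider an operation that runs alone and whose allocations return distinct, initially free addresses. It sees only L and its own cells. Up to renaming those addresses, its runs therefore depend only on L. So it suffices to find the run in one configuration with linked structure L.

By induction on the number of actions leading to L, a single thread reaches L by operations that all perform their updates and return true. Let it now run the operation whose update is α. By obstruction-freedom and correctness, the operation terminates without fault and returns true. Suppose it performed no update. Then L is unchanged and the run can be repeated. The same insert or remove would return true twice in a row, contradicting linearizability. So it performs its update, which after renaming addresses is α. This proves the claim.

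Take an open computation that ends in its first violation. Let thread 1 run the subject. Let thread 2 realize each environment action by the claim, and free all unpinned retired cells after each transition. Between its operations, thread 2 owns and pins nothing. So the configurations coincide with the open ones, and a fault of the subject is a real fault.

It remains to consider an unjustified return. There are two cases.

*Case 1: an insert or remove returns true without an update, or false after one.* Let μ be 1 if k is now present and 0 otherwise. Count the inserts of k that returned true, minus the removes of k that returned true. This count is μ + δ with δ ∈ {−1, 1}. By the claim, thread 2 can toggle k once more, which gives the count 1 − μ + δ. One of the two counts lies outside {0, 1}. Both histories are complete, so one of them is not linearizable.

*Case 2: the subject made no update and reports a status of k that never held during its execution.* Each operation of thread 2 on k toggles k, so none overlaps the subject. The earlier ones are sequential and determine the status of k. Every linearization therefore contradicts the subject's result. ∎

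### A.2 Lists

**Proof of Lemma 5.2.** Cut the given computation at the first violation or the first time |Z| > b. The *core* C of a configuration s consists of the anchors, the cells of Z, and the successors of the cells of Z.

Let X ⊇ C be a set of linked cells. Let Y be a set of marked cells with Z ⊆ Y ⊆ X whose successors all lie in X. Define s[X, Y] by changing only the list of s: it consists of the cells of X, with their addresses and keys, and exactly the cells of Y are marked. The omitted addresses are free. Every cell of Y has the same successor in s[X, Y] as in s.

Initially s = s[C, Z]. For each transition s → s′ we go from s[C, Z] to s′[C′, Z′], or reproduce the violation.

A silent mark by the environment changes neither C, Z nor s[C, Z], so we skip it. For any other transition, let T contain the linked cells that it accesses or writes, and the cell that it unlinks, if any. Then |T| ≤ ℓ + 1. Put

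  X = C ∪ T ∪ {successors of cells in T},   Y = Z ∪ {marked cells in T}.

*Expansion.* The environment inserts the cells of X ∖ C. Their addresses are free. None is inserted directly after a marked cell, because each cell of Z is already followed by its successor in s. The environment then marks the cells of Y ∖ Z.

While k is critical, the linked cell with key k is in C, and is in Z if it is marked. So all these actions are silent. They leave Z unchanged and lead to s[X, Y].

*The transition.* The cells of T have the same key, mark and successor in s[X, Y] as in s. Allocated cells that are not linked are identical, and addresses that are free in s are free in s[X, Y]. So the transition is enabled and reads and writes the same values. Faults (F1) and (F3), the ghost bits, and the justification of returns agree.

For (F2), the conditions of ins, mark and del concern only written cells and their successors, so they agree as well. An unlink that is legal in s removes a marked cell of T, so it is legal in s[X, Y]. An unlink that is legal in s[X, Y] removes a cell of Y. That cell is marked in s and has the same successor there, so the unlink is legal in s. Hence violations agree.

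If there is no violation, we reach s′[X′, Y′]. Here X′ and Y′ arise from X and Y by adding a newly linked or newly marked cell, respectively, and removing an unlinked one.

In both computations, Y′ is the value of Z after steps 1 and 2 of Definition 5.1. Every newly named address was loaded from a cell of T, is the successor of a cell just unlinked, or was just allocated. So all anchors of s′ lie in X′. The cells of Y′ have their true successors. Step 3 therefore yields the same Z′ in both computations, and C′ ⊆ X′. Moreover, a cell of Y′ ∖ Z′ is neither an anchor nor the successor of a cell of Z′. Hence Y′ ∩ C′ = Z′.

*Contraction.* The environment removes the cells of X′ ∖ C′ from left to right. The predecessor of the leftmost remaining such cell y lies in C′. If it were marked, it would lie in Z′, and y would lie in C′. So it is unmarked, and y can be marked if necessary and then unlinked. Since y is not an anchor, these actions are silent and y is freed. We reach s′[C′, Z′]. For List, the sets Y and Z are always empty and contraction uses del.

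The addresses in use are at most 2v named ones, three further anchors, 2b further core cells, 2(ℓ + 1) further cells of X, and one new address. Their sum is the stated bound. ∎

**Proof of Theorem 5.3.** Transitions are invariant under permutations of Adr and order automorphisms of ℚ. Every order-preserving bijection between finite subsets of ℚ extends to such an automorphism. So a configuration within the bound of Lemma 5.2 can be stored in polynomial space, by numbering its addresses and recording the order of its keys.

Guess a computation through such configurations, maintaining Z, until there is a violation or |Z| > b. Every guessed computation is a real open computation, and by Lemma 5.2 the search succeeds whenever such an event is reachable. Savitch's theorem gives (b). Taking b = 0 and applying Theorem 4.3 gives the upper bound in (a).

For the counterexample, apply the proof of Theorem 4.3 to the small computation. At any time, thread 2 holds or refers to O(v) additional addresses. A free address that occurs in no variable, guard or selector can take the place of a fresh one. So O(|D|) addresses suffice for the whole computation. ∎

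### A.3 Trees

**Proof of Lemma 5.4(a).** Decidability is clear, since configurations are finite objects. There are at most 3v + 5 anchors, and hence at most 6v + 10 joints.

The *frame* of a configuration omits the side trees and bypasses all path cells. Up to renaming, there are finitely many frames. The keys of a frame include k and the keys in variables and non-linked cells. They cut ℚ into boundedly many points and open intervals. Label each path cell with the piece that contains its key and the direction of its skeleton child. The path directly above each joint is then a word over a finite alphabet.

By Higman's lemma [1952], words over a finite alphabet are well-quasi-ordered by the subsequence relation, and so are tuples of such words of fixed length. Every infinite sequence of configurations therefore contains an s followed later by an s′ with the same frame, such that each word of s embeds in the corresponding word of s′.

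Bypass the unmatched path cells of s′. The two skeletons now have the same shape. Their keys also have the same order: two path cells compare by their in-order positions, and a path cell compares with a frame key as its label prescribes. Hence s ⪯ s′. ∎

**Proof of Lemma 5.4(b).** To bypass a path cell, delete the leaves of its side tree one by one. The last deletion also removes the path cell. No anchor is removed, so the actions are silent and the removed cells are freed.

After all bypasses the skeletons agree, and hence so do the ranges of corresponding side trees. Shrink each side tree to one leaf. It remains to grow from that leaf the corresponding side tree U of s, using unnamed addresses.

A leaf can be exchanged for a leaf with any other key in its range, by inserting the new key and deleting the old one. This settles the case where U is a leaf. Otherwise let r be the root key of U. Exchange the leaf for one with key r, unless it has that key already. Then insert a leaf key from the left subtree of U. This creates an inner cell with key r above two leaves, and we recurse on both.

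Side trees contain no anchors, so all keys used are finite and all actions are silent. ∎

**Proof of Lemma 5.4(c).** For a step of the subject, let T be the linked cells it accesses. For an environment action, let T consist of the affected leaf, its parent, and its grandparent if there is one. Let X consist of the following linked cells of s:

- the anchors;
- the cells of T and their children;
- the leaf whose range contains k;
- the cells matched with the skeleton of u under u ⪯ s′ (none in the case of a violation).

Then |X| ≤ |u| + O(|D|).

Repeatedly delete a leaf such that neither it nor its parent is in X. The parent is not an anchor and has a child outside the skeleton, so it is not a joint. The result s₀ therefore satisfies s₀ ⪯ s. Every leaf of s₀ is in X or has its parent in X. So s₀ has at most 2|X| leaves and at most 4|X| linked cells.

The cells of T keep their children, so the transition reads and writes the same values in s₀. Deletions only enlarge ranges, so legal actions stay legal. The leaf whose range contains k survives and remains the only such leaf, so an insertion at a wrong leaf stays illegal. The other conditions of (F2) concern only T, its children and private cells. Thus the transition is a violation in s₀ exactly if it is one in s.

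If it is not a violation, call its result s₀′. The deletions remove no cell of X and redirect no selector of a cell of T. They therefore commute with the transition and turn s′ into s₀′. They remove no cell matched with the skeleton of u, and the matched cells include all joints of s′. So they remove only cells of side trees and unmatched path cells. Hence u ⪯ s₀′. ∎

**Proof of Theorem 5.5.** Up to renaming, there are finitely many configurations of each size, and their transitions are computable. Let U₀ be the configurations of size at most c that have a violating step. Obtain Uᵢ₊₁ from Uᵢ by adding, for each u ∈ Uᵢ, all s₀ with |s₀| ≤ 4|u| + c that have a successor above u.

By Lemma 5.4(a), the upward closures of Uᵢ and Uᵢ₊₁ coincide for some i, and this can be detected. By (c), this closure contains every configuration with a violating step and is closed under predecessors. By (b) and induction on i, each of its members can reach a violation. So D is modularly correct if and only if the closure contains no initial configuration. Theorem 4.3 gives the second statement. ∎

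### A.4 Lower Bounds

**A base program.** Under HP, `protect(q)` sets a guard that is not currently needed to {q}. Under an unbounded policy, it calls a function that witnesses unboundedness, with all arguments equal to q. This puts q into the guard and removes nothing. Under GC it does nothing.

Consider `acquire(p.f)` from §2, where p is `Head` or was acquired earlier and is still guarded. If the check succeeds, p is unmarked and hence linked. So q is null or linked, and stays allocated as long as its guard keeps it.

The program D₀ searches for k from `Head` using `acquire`, keeping the last three cells guarded. A final block checks that these cells are unmarked and still adjacent. It then performs the update or determines the result. Any failed check restarts the search. An insert allocates its cells in advance. Before returning, an operation frees or retires the cells it owns.

In a tree, the range of a linked inner cell never shrinks. So each acquired inner cell has k in its range for as long as it is linked, and the final block sees the correct leaf. Thus D₀ has no faults and only justified returns. It is correct by the first paragraph of the proof of Theorem 4.2. A search restarts only because of another operation's update, and it terminates once updates cease. So D₀ is lock-free.

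In the reductions, contains first runs a gadget. If a check in the gadget fails, or the gadget gives up, contains continues as in D₀. The gadget dereferences null when the machine it simulates accepts. Let f be `next` for lists and `left` for trees.

**Proof of Theorem 6.1.** Halting of two-counter machines M, started with zero counters, is undecidable [Minsky 1967]. The gadget acquires x₀ from `Head.f`. It then repeats the following for i = 0, 1, …, and stops nondeterministically:

1. Acquire xᵢ₊₁ from xᵢ.f and check that it is not null.
2. In a later block, check that xᵢ is marked and that xᵢ.f = xᵢ₊₁.

Only x₀ and the last two cells are kept in variables. Since `protect` removes nothing, all of x₀, …, xₘ stay allocated. The selectors of x₀, …, xₘ₋₁ are frozen. The cells are distinct, because keys are strictly monotone along f.

The gadget now simulates M on this chain. Each counter is the distance between two pointers that start at x₀, as in §2.1. A clock pointer advances once per instruction, and the gadget gives up when the clock reaches xₘ. No pointer overtakes the clock, so all accesses are safe and the simulation is exact. If M does not halt, the program is correct.

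If M halts, choose m larger than its running time. A second thread builds a chain of m + 1 cells along f. In a tree it does so by inserting keys in decreasing order. It then unlinks xᵢ between steps 1 and 2. In a tree it does so by deleting the right child of xᵢ, which is a leaf. The gadget reaches the fault.

Each round of the first phase needs an update by another operation, and the second phase terminates. So the program is lock-free. ∎

**Proof of Theorem 6.2.** For List, the gadget simulates a linear bounded automaton on a given input in Boolean variables. A binary step counter ensures termination.

For Tree we use lossy counter machines. These have increments, decrements and zero tests, and their counters may decrease spontaneously. Reachability of a control state is Ackermann-hard for them [Schnoebelen 2010]. Add to every control state a self-loop decrementing each counter. A state is then reachable by a lossy run if and only if it is reachable by a run without spontaneous losses.

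The gadget uses two pointers per counter and a clock pointer, all starting at `Head`. A pointer advances by `acquire` along `left`, using two guards alternately. The validating block also checks that the new cell is an inner cell. Every validating block and every zero test checks that all pointers refer to unmarked cells. The clock advances once per instruction, which makes the program lock-free.

At each successful check, all pointers refer to linked inner cells on the leftmost path. Deletions can shorten this path. Insertions extend it only below its last inner cell. So the represented counters can only decrease between checks, and every run of the gadget is a lossy run of the machine. Conversely, once a sufficiently long leftmost path has been built, the gadget running alone can follow any given run without spontaneous losses. The program is therefore incorrect exactly if the target state is reachable. ∎

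**Proof of Theorem 6.3.** In both parts, the gadget acquires x from `Head.next`. Every later block of the gadget first checks that `Head.next` = x and that x is marked. Since x is guarded, its address is not reused, and an unlinked cell is never linked again. So a successful check shows that x has been linked all along.

(a) All pointers start at x and advance only onto marked cells. While x is linked, the marked cells directly behind it cannot be unlinked, and nothing can be inserted between them. They form a frozen chain of allocated cells, on which the gadget simulates a two-counter machine exactly. The environment can provide such a chain of any length. Let insert and remove block, and let contains block if the gadget fails. The program is modularly correct exactly if the machine does not halt.

(b) Adapt D₀ as follows. A remove marks its cell and returns. A search that meets a marked cell tries to unlink and retire it, and then restarts. Every restart clears the guards and the pointers into the list. Finally, every block that is about to perform an action first tests whether `Head.next` is marked. If so, it unlinks that cell instead, and the operation retires the cell and restarts.

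This program is correct by the same argument as D₀. It is lock-free because there are no more unlinks than marks. In its computations, once the first cell after `Head` is marked, the next action on the list unlinks that cell. So the whole list is frozen for as long as the gadget's checks succeed.

The gadget simulates a two-counter machine, with a clock pointer, on the cells behind x. It gives up at the last sentinel, or as soon as it accesses a marked cell other than x. A second thread can build an arbitrarily long list and mark its first cell. Hence the program is correct exactly if the machine does not halt.

For tidiness, the gadget and each search attempt access only a constant number of marked cells. Across a restart, Z retains only a chain that starts at a cell with key k marked before the invocation. Only the gadget, which runs once, can access cells behind such a cell while it is linked. So |Z| is bounded by a constant that does not depend on the machine. ∎
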